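\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Mgc}{\textsc{MGC}}
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem*{defi*}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}
\title{\bf From Multiscale Graph Correlation to All Graph Tests: The Exact Price of Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many tests of independence are built from the nearest-neighbor graphs of two data sets, and little is known about when one such method dominates another. For random vectors of dimensions $p\geq q$, we construct a single test that needs $\mc{O}(n^{\kappa})$ observations whenever any test based on these graphs succeeds with $n$, where $\kappa=\min\{(3p+q+2)/2,\ (4p+2q+4)/3\}$. Nothing is assumed about the joint distribution, and the competing test may be tailored to it. We prove that no procedure improves on this guarantee by more than a constant factor. We also determine the corresponding price for tests that rank all pairwise distances, and, under a spread condition on the marginals, for tests confined to given neighborhood sizes. The main tool is an information inequality that holds for graphs generated by arbitrary finite relations: up to a constant, the Fisher information in a whole graph on $n$ observations is at most $n$ times the information in the connections of one observation to $2n$ known ones.
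\end{abstract}

\section{Introduction}
Let $(x_1,y_1),\ldots,(x_n,y_n)$ be \emph{iid} draws from a distribution $P$ on $\Real^p\times\Real^q$, and let $Q=P_X\otimes P_Y$ be the product of its marginals. We wish to decide between
\begin{align*}
&H_0: P=Q,\\
&H_A: P\neq Q.
\end{align*}
Fix $0<\alpha<\beta<1$ throughout. A test, possibly randomized, is \emph{valid} if it rejects with probability at most $\alpha$ under every product distribution. It \emph{detects} $P$ if it rejects with probability at least $\beta$ under $P$.

Distance correlation \cite{SRB} and its kernel counterpart \cite{HSIC} approach this problem through the values of the pairwise distances. Another line of work keeps only their order. Friedman and Rafsky \cite{FR} count the edges shared by two nearest-neighbor graphs or two spanning trees. The Heller-Heller-Gorfine test \cite{HHG} and ball covariance \cite{Ball} use the neighborhoods of all sizes, and further ways of combining the graphs continue to appear \cite{GIT}.

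The multiscale graph correlation (\Mgc) of Shen, Priebe and Vogelstein \cite{MGC} searches over all pairs $(k,l)$ of neighborhood sizes, with the aim of doing well whatever the shape of the dependence. Their evidence for its advantage comes from simulations, and they pose the problem of proving that one method dominates another in power. The available theory mostly fixes a family of alternatives first. There are local power comparisons for particular graph statistics \cite{Bhatt,SHD}, and minimax rates over smoothness classes \cite{ALMM,BKS}. These results leave open whether some other use of the same graphs does far better on some other distribution.

A more demanding standard was introduced for discrete data by Acharya et al.\ \cite{Acharya}. They compare one test, on each distribution separately, with the best test in a large class. For label-invariant two-sample tests, they showed that matching every $n$-sample test takes at most about $n^{3/2}$ and at least about $n^{7/6}$ observations. We apply their standard to geometric graphs. There is then no alphabet to count on, and each observation takes part in order $n^2$ dependent comparisons.

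In this paper we find, up to constants, the number of observations that a single test needs in order to dominate every $n$-sample nearest-neighbor test. It is $n^{2p+1}$ when $p=q$, and $n^{\kappa}$ in general. If the competitors use only $k$ neighbors per point and the marginals are evenly spread, the answer for $p=q$ becomes $n^2k^{2p-1}$. Thus the dimension enters the exponent only through the neighborhood size. The upper bounds come from a new inequality (Theorem~\ref{thm:info}), which reduces every graph test to a contingency table defined by random landmarks. The lower bounds come from distributions whose graphs encode a table of the same size. For the tables themselves we follow Diakonikolas and Kane \cite{DK}.

Section~\ref{sec:pop} defines the classes of tests and the population landmark covariance, and states the information inequality. Section~\ref{sec:sample} gives the sample statistic and its power. Section~\ref{sec:price} determines the price of domination, and Section~\ref{sec:con} concludes. The upper bounds are proved in Appendix~\ref{app:proofs} and the lower bounds in Appendix~\ref{app:hard}.

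\section{Landmark Covariance for Random Variables}
\label{sec:pop}

\subsection{Graph Test Review}
Let $R^X_{ij}=1+\#\{s:\|x_s-x_j\|<\|x_i-x_j\|\}$ be the rank of $x_i$ as a neighbor of $x_j$, and define $R^Y$ likewise. Knowing $R^X$ is the same as knowing the $k$-nearest-neighbor graph for every $k$. We consider the following classes of tests on $n$ observations.
\begin{description}
\item[$\mc{G}_n^{k,l}$:] all tests that depend only on the matrices $\min\{R^X,k+1\}$ and $\min\{R^Y,l+1\}$.
\item[$\mc{G}_n$:] all tests that depend only on $R^X$ and $R^Y$, so that $\mc{G}_n=\mc{G}_n^{n,n}$.
\item[$\mc{R}_n$:] all tests that depend only on the ordering of the entries of each distance matrix.
\end{description}
The nearest-neighbor test of \cite{FR}, the test of \cite{HHG} and unweighted ball covariance belong to $\mc{G}_n$ when calibrated by permutation. So does any rule for selecting or combining scales from the graphs. Tests based on minimum spanning trees belong to $\mc{R}_n$.

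\begin{defi*}
The \emph{price} $N(\mc{T})$ of a class $\mc{T}$ is the smallest $N$ such that one valid test on $N$ observations detects every $P$ that is detected by some valid member of $\mc{T}$.
\end{defi*}

The member of $\mc{T}$ may change with $P$. The dominating test may not, but it is free to use the raw data.

\subsection{Population Landmark Covariance}
A \emph{finite relation} on a measurable space $\mc{X}$ is a measurable map $\rho$ from some power $\mc{X}^r$ to a finite set. The \emph{pattern} of $x_1,\ldots,x_n$ is the array of all values $\rho(x_{i_1},\ldots,x_{i_r})$, with repeated indices allowed. The matrix $R^X$ is equivalent to the pattern of the \emph{neighbor relation}
\[
\rho(x,x',x'')=\operatorname{sign}(\|x-x'\|-\|x-x''\|).
\]
The class $\mc{R}_n$ corresponds in the same way to $\operatorname{sign}(\|x-x'\|-\|x''-x'''\|)$.

Given \emph{landmarks} $x_1,\ldots,x_m$, put $x$ and $x'$ in the same \emph{cell} if $(x,x_1,\ldots,x_m)$ and $(x',x_1,\ldots,x_m)$ have the same pattern. The cells form a finite partition, which is refined when landmarks are added.

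\begin{defi*}
Fix a finite relation on each of the two sample spaces, and let $\Delta=P-Q$. Draw $m$ observations from $P$, and use their two coordinates as landmarks in the two spaces. The population landmark covariance is
\[
\tau_m=E\sum_{C}\frac{\Delta(C)^2}{P(C)+Q(C)},
\]
where $C=U\times V$ ranges over the products of an $X$-cell and a $Y$-cell, $0/0=0$, and the expectation is over the landmarks.
\end{defi*}

The number of landmarks acts as a scale, and the family of scales characterizes independence with no moment condition.

\begin{thm}
\label{thm:pop}
For any finite relations, $0\leq\tau_m\leq\tau_{m+1}\leq2$, and $\tau_m=0$ under independence. For the neighbor relation, $\lim_m\tau_m>0$ whenever $P\neq Q$.
\end{thm}

\subsection{The Information Inequality}
The next theorem bounds the power of all graph tests at once.

\begin{thm}
\label{thm:info}
For any finite relations, any $P$ and any $n\geq1$, every $[0,1]$-valued function $\phi$ of the two patterns of $n$ observations satisfies
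\[
|E_P\phi-E_Q\phi|\leq\sqrt{12\,n\,\tau_{4n}}.
\]
\end{thm}

A bound of this form is familiar when each observation is recorded separately on a fixed partition. In a graph, however, each observation also changes the partition on which all the others are recorded. Replacing the observations one at a time gives only a bound of order $n\sqrt{\tau_{4n}}$, which is too weak for our purpose.

The proof shows that the interaction between two observations is at most the information gained from one additional landmark. These gains telescope, so a typical one is small. Removing two observations to control a covariance is a device from the analysis of leave-one-out estimates \cite{RW}. Averaging over the size of a conditioning set is used in a similar way in \cite{RT}, and partitions generated by sampled vertices are standard in the theory of graph limits \cite{LS}.

\section{Sample Landmark Covariance}
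\label{sec:sample}

\subsection{Definition}
The denominators in $\tau_m$ cannot be estimated accurately when most cells are empty. We therefore replace them by regularized weights, in the spirit of the flattening method of \cite{DK}. Each step of the following \emph{landmark test} uses fresh observations.

\begin{description}
\item[Input:] $N$ observations, an integer $n\leq N/40$, and budgets $A,B\geq1$ for the numbers of $X$-cells and $Y$-cells. Exchange the roles of $X$ and $Y$ if necessary so that $A\geq B$. Set
\[
\nu=\lfloor N/10\rfloor,\qquad \sigma=\frac{\sqrt{\min\{A,\nu\}B}}{\nu},\qquad\lambda=\frac{1}{\sigma\nu^2}.
\]
\item[Landmarks:] Form $T=\lfloor\nu/(4n)\rfloor$ sets of $4n$ landmarks.
\item[Weights:] Take $\nu$ observations of $X$ and another $\nu$ observations of $Y$. Let $N_U$ and $N_V$ be their counts in $U$ and $V$, and set
\[
w(U\times V)=\Big(\frac{1+N_U}{\nu}\cdot\frac{1+N_V}{\nu}+\lambda\Big)^{-1}.
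\]
\item[Differences:] For $e=1,2$, take a Poisson$(\nu)$ number of draws from $P$ and an independent Poisson$(\nu)$ number of draws from $Q$. A draw from $Q$ combines the $x$ of one observation with the $y$ of another. Let $\hat\Delta_e(C)$ be the difference of the two counts in $C$, divided by $\nu$.
\item[Statistic:] Let $\hat S_t=\sum_Cw(C)\hat\Delta_1(C)\hat\Delta_2(C)$, summed over the product cells of the $t$th landmark set. Put $\hat S_t=0$ if that set exceeds either budget. Let $\hat S=T^{-1}\sum_t\hat S_t$.
\item[Output:] Reject if $\hat S>4\sigma/\sqrt\alpha$. Accept otherwise, or if the observations run out.
\end{description}

For the neighbor relation we will choose budgets that cannot be exceeded, and the test then belongs to $\mc{G}_N$. The cell of a point is found by sorting the landmarks around it and locating it in each landmark's sorted list. Only occupied cells contribute to $\hat S_t$. In fixed dimension the running time is therefore $\mc{O}(TNn\log N)=\mc{O}(N^2\log N)$, the same order as computing \Mgc.

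\subsection{Validity and Power}
For $A\geq B$ define
\[
\Psi(n;A,B)=\Psi(n;B,A)=\min\big\{nA^{3/4}B^{1/4},\ n^{4/3}A^{2/3}B^{1/3}\big\}.
\]
Up to logarithmic factors, this is the known cost of detecting mutual information $1/n$ in a fixed $A\times B$ table \cite{SST}; the two-sample analogue is in \cite{DK}. We need a version for random tables with no logarithmic loss, and prove it directly.

\begin{thm}
\label{thm:test}
For any finite relations, the landmark test is valid. For every $\gamma>0$ there is $K=K(\alpha,\beta,\gamma)$ with the following property. If $n\geq K$ and $N\geq K\{n^2+\Psi(n;A,B)\}$, then the test detects every $P$ such that $n\tau_{4n}\geq\gamma$ and such that $4n$ landmarks exceed a budget with probability at most $n^{-2}$.
\end{thm}

\section{The Price of Domination}
\label{sec:price}
By Theorems~\ref{thm:info} and~\ref{thm:test}, an upper bound on the price only requires counting cells. The bounds obtained in this way turn out to be sharp. Below, $\asymp$ means equality up to constant factors for all large $n$. The constants depend only on $p,q,\alpha,\beta$, and on $D$ where it appears.

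\subsection{All Scales}
\begin{thm}
\label{thm:global}
For all dimensions $p\geq q\geq1$:
\begin{description}
\item[(a)] $N(\mc{G}_n)\asymp\Psi(n;n^{2p},n^{2q})=n^{\kappa}$, where
\[
\kappa=\min\Big\{\frac{3p+q+2}{2},\ \frac{4p+2q+4}{3}\Big\}.
\]
\item[(b)] $N(\mc{R}_n)\asymp\Psi(n;n^{3p},n^{3q})$.
\end{description}
The landmark test attains both upper bounds. Both lower bounds hold even if $P$ is required to have a smooth, compactly supported density.
\end{thm}

The user need not know $n$. Given $N$, take the largest $n$ allowed by Theorem~\ref{thm:test}. Since the graphs of a sample determine those of its subsamples, the resulting test also dominates all graph tests on fewer observations.

The exponent equals $p+q+1$ when $p=q$, and exceeds it otherwise. The excess is the cost of not knowing the marginal distribution of the variable with the larger dimension.

\subsection{Local Scales}
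Fix $D\geq2$. Divide $[0,1]^p$ into $g^p$ equal cubes, where $g=\lceil(n/k)^{1/p}\rceil$. A distribution on $[0,1]^p$ is \emph{spread at scale $k$} if every cube has mass between $g^{-p}/D$ and $Dg^{-p}$. The distribution inside each cube is unrestricted. A density with values in $[1/D,D]$ is spread at every scale.

\begin{thm}
\label{thm:local}
Restrict the definition of the price to those $P$ for which $P_X$ is spread at scale $k$ and $P_Y$ is spread at scale $l$. Then, uniformly over $\log^3n\leq k,l\leq n$,
\[
N(\mc{G}_n^{k,l})\asymp\Psi\big(n;\ nk^{2p-1},\ nl^{2q-1}\big).
\]
\end{thm}

For sparse graphs this gives an exponent that does not depend on the dimension.

\begin{cor}
\label{cor:sparse}
Let $p\geq q$, and suppose both marginals have densities on the unit cube with values in $[1/D,D]$. One valid test on $\mc{O}(n^2(\log n)^{6p-3})$ observations detects every such $P$ that is detected by a valid test in $\mc{G}_n^{k,l}$ with $k,l\leq\log^3n$.
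\end{cor}

\subsection{Distance Values}
Distance correlation and \Mgc~use the values of the distances as well. They are covered if those values are rounded, and some restriction of this kind is necessary.

\begin{cor}
\label{cor:dist}
Let $p\geq q$.
\begin{description}
\item[(a)] Prescribe a partition of $[0,\infty)$ into $n$ intervals. The class of tests that see $R^X$, $R^Y$ and the interval containing each pairwise distance has price $\asymp n^{\kappa}$.
\item[(b)] For all large $n$, the class of tests that see the two exact distance matrices has infinite price.
\end{description}
\end{cor}

\section{Conclusion}
\label{sec:con}
A single test dominates, in sample size, everything that can be computed from the nearest-neighbor graphs, and we have found the exact order of the cost. The cost is at most nearly quadratic for sparse graphs on evenly spread data, and rises to $n^\kappa$ when all scales are available. The lower bounds apply to every method, including \Mgc. Any stronger claim of uniform superiority must therefore restrict either the distributions or the competitors.

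Several questions remain. Our hard distributions have smooth densities that are not uniformly bounded, and the price may be smaller when the marginals are uniform. Theorem~\ref{thm:local} leaves open the exact price for fixed $k$, and the price without the spread condition. We have not tried to make the constants in the landmark test practical. Finally, Theorems~\ref{thm:info} and~\ref{thm:test} use no geometry, so they apply to non-Euclidean and network data whenever the cells can be counted.

\begin{thebibliography}{99}
\bibitem{SRB} G.~Sz\'ekely, M.~Rizzo, and N.~Bakirov, ``Measuring and testing dependence by correlation of distances,'' \emph{Annals of Statistics}, vol.~35, 2007.
\bibitem{HSIC} A.~Gretton, O.~Bousquet, A.~Smola, and B.~Sch\"olkopf, ``Measuring statistical dependence with Hilbert-Schmidt norms,'' in \emph{Algorithmic Learning Theory}, 2005.
\bibitem{FR} J.~Friedman and L.~Rafsky, ``Graph-theoretic measures of multivariate association and prediction,'' \emph{Annals of Statistics}, vol.~11, 1983.
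\bibitem{HHG} R.~Heller, Y.~Heller, and M.~Gorfine, ``A consistent multivariate test of association based on ranks of distances,'' \emph{Biometrika}, vol.~100, 2013.
\bibitem{Ball} W.~Pan, X.~Wang, H.~Zhang, H.~Zhu, and J.~Zhu, ``Ball covariance: a generic measure of dependence in Banach space,'' \emph{Journal of the American Statistical Association}, vol.~115, 2020.
\bibitem{GIT} M.~Liu, D.~Zhou, and H.~Chen, ``Generalized independence test,'' arXiv:2409.07745, 2024.
\bibitem{MGC} C.~Shen, C.~E. Priebe, and J.~T. Vogelstein, ``From distance correlation to multiscale graph correlation,'' \emph{Journal of the American Statistical Association}, vol.~115, 2020. arXiv:1710.09768.
\bibitem{Bhatt} B.~Bhattacharya, ``A general asymptotic framework for distribution-free graph-based two-sample tests,'' \emph{Journal of the Royal Statistical Society B}, vol.~81, 2019.
\bibitem{SHD} H.~Shi, M.~Drton, and F.~Han, ``On the power of Chatterjee's rank correlation,'' \emph{Biometrika}, vol.~109, 2022.
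\bibitem{ALMM} M.~Albert, B.~Laurent, A.~Marrel, and A.~Meynaoui, ``Adaptive test of independence based on HSIC measures,'' \emph{Annals of Statistics}, vol.~50, 2022.
\bibitem{BKS} T.~Berrett, I.~Kontoyiannis, and R.~Samworth, ``Optimal rates for independence testing via $U$-statistic permutation tests,'' \emph{Annals of Statistics}, vol.~49, 2021.
\bibitem{Acharya} J.~Acharya, H.~Das, A.~Jafarpour, A.~Orlitsky, S.~Pan, and A.~Suresh, ``Competitive classification and closeness testing,'' in \emph{Conference on Learning Theory}, 2012.
\bibitem{DK} I.~Diakonikolas and D.~Kane, ``A new approach for testing properties of discrete distributions,'' in \emph{Foundations of Computer Science}, 2016. arXiv:1601.05557.
\bibitem{RW} W.~Rogers and T.~Wagner, ``A finite sample distribution-free performance bound for local discrimination rules,'' \emph{Annals of Statistics}, vol.~6, 1978.
\bibitem{RT} P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Symposium on Discrete Algorithms}, 2012.
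\bibitem{LS} L.~Lov\'asz, \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.
\bibitem{SST} J.~Seyfried, S.~Sen, and M.~Tomamichel, ``Testing (conditional) mutual information,'' in \emph{Conference on Learning Theory}, 2025.
\bibitem{PR} R.~Pollack and M.-F. Roy, ``On the number of cells defined by a set of polynomials,'' \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, vol.~316, 1993.
\end{thebibliography}

\appendix
\bigskip
\begin{center}{\large\bf APPENDIX}\end{center}

\section{Proofs}
\label{app:proofs}

\subsection*{Theorem~\ref{thm:pop}}
\begin{proof}
Let $M=(P+Q)/2$ and $f=d\Delta/dM$, so that $|f|\leq2$. Fix an infinite sequence of landmarks, and let $\mc{C}_m$ be the $\sigma$-field of product cells generated by the first $m$. The sum in the definition of $\tau_m$ equals $\frac12E_M[E_M(f\mid\mc{C}_m)^2]$. This proves the first sentence.

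For the neighbor relation, the landmark nearest to $x$ (with ties broken by index) is a function of the cell of $x$. Almost surely the landmarks are dense in the support of each marginal, so this nearest landmark converges to $x$ on the support. The same holds for $y$. Hence the $\mc{C}_m$ generate the Borel sets up to $M$-null sets. Martingale convergence gives $\tau_m\to\frac12E_Mf^2$, which is positive if $P\neq Q$.
\end{proof}

\subsection*{Theorem~\ref{thm:info}}
\begin{proof}
Fix $0<t<1$. Let $P_t=Q+t\Delta$ and $f=d\Delta/dP_t$, a bounded function with $P_t$-mean zero. Let $Z_1,Z_2,\ldots$ be \emph{iid} from $P_t$, and let $\Pi$ be the pair of patterns of $Z_1,\ldots,Z_n$. Write $p_t(\pi)=Prob(\Pi=\pi)$, and let $I(t)=\sum_\pi\dot p_t(\pi)^2/p_t(\pi)$ be the Fisher information. Patterns with $p_t(\pi)=0$ have probability zero for every $t$, and are omitted.

\textbf{(i) Projected scores.} For a finite set $S$ and $i\notin S$, let $C$ be the product cell containing $Z_i$ when the landmarks are $(Z_j)_{j\in S}$, and put
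\[
\psi_{i,S}=\Delta(C)/P_t(C).
\]
With all $Z_j$, $j\neq i$, held fixed, this is the conditional expectation of $f(Z_i)$ given its cell. Consequently
\begin{equation}
\label{eq:center}
E(\psi_{i,S}\mid Z_j,\ j\neq i)=0.
\end{equation}
Write $u_m=E\psi_{i,S}^2$ for $|S|=m$. Since the partitions are nested,
\begin{equation}
\label{eq:pyth}
E(\psi_{i,S}-\psi_{i,S'})^2=u_{|S|}-u_{|S'|}\qquad\text{for }S'\subseteq S.
\end{equation}
In particular, $u_m$ is nondecreasing.

Take $m>n$, write $[m]=\{1,\ldots,m\}$, and let $\psi_i=\psi_{i,[m]\setminus\{i\}}$. Given the other $m-1$ observations, $\Pi$ depends on $Z_i$ only through its cell. Differentiating the product measure $P_t^m$ therefore gives
\[
\dot p_t(\pi)=E\Big[1\{\Pi=\pi\}\sum_{i=1}^mf(Z_i)\Big]=E\Big[1\{\Pi=\pi\}\sum_{i=1}^m\psi_i\Big].
\]
By Cauchy-Schwarz, $I(t)\leq E(\sum_{i=1}^m\psi_i)^2$.

\textbf{(ii) Cross terms.} For $i\neq j$ let $\psi_i^j=\psi_{i,[m]\setminus\{i,j\}}$. This variable does not depend on $Z_j$, so by Equation~\ref{eq:center} it is orthogonal to both $\psi_j$ and $\psi_j^i$. Likewise $\psi_j^i$ is orthogonal to $\psi_i$. Using Equation~\ref{eq:pyth} and Cauchy-Schwarz,
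\[
E\psi_i\psi_j=E(\psi_i-\psi_i^j)(\psi_j-\psi_j^i)\leq u_{m-1}-u_{m-2}.
\]
Thus $I(t)\leq mu_{m-1}+m^2(u_{m-1}-u_{m-2})$ for every $m>n$. Average over $m=n+1,\ldots,2n$, bounding $m$ by $2n$. The increments telescope, and we obtain
\begin{equation}
\label{eq:fisher}
I(t)\leq2nu_{2n}+\frac{4n^2}{n}u_{2n}=6nu_{2n}.
\end{equation}

\textbf{(iii) Integration.} We have $u_{2n}=E\sum_C\Delta(C)^2/P_t(C)$, with $2n$ landmarks drawn from $P_t$. Generate each of them from two independent draws $(X,Y),(X',Y')$ of $P$, by taking $(X,Y)$ with probability $t$ and $(X,Y')$ otherwise. The product cells of all $4n$ draws refine those of the $2n$ landmarks, and refinement can only increase the sum. Since $P_t\geq\min\{t,1-t\}(P+Q)$, it follows that $u_{2n}\leq\tau_{4n}/\min\{t,1-t\}$. Finally $\sum_\pi|\dot p_t(\pi)|\leq\sqrt{I(t)}$, so Equation~\ref{eq:fisher} yields
\[
|E_P\phi-E_Q\phi|\leq\frac12\int_0^1\sqrt{I(t)}\,dt\leq\frac{\sqrt{6n\tau_{4n}}}{2}\int_0^1\frac{dt}{\sqrt{\min\{t,1-t\}}}=\sqrt{12n\tau_{4n}}.\qedhere
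\]
\end{proof}

\subsection*{Theorem~\ref{thm:test}}
\begin{proof}
The landmarks and weights use at most $3\nu$ observations. The differences use a random number with mean $6\nu$ and variance $10\nu$. So the data run out with probability at most $10/\nu$, and accepting in that event cannot increase the type $1$ error. We may therefore assume an unlimited supply. All quantities indexed by a landmark set that exceeds a budget are set to zero.

\textbf{(i) Variance.} Condition on the landmarks and the weights. For each landmark set, the variables $\hat\Delta_e(C)$ are independent over $e$ and $C$, with mean $\Delta(C)$ and variance $(P(C)+Q(C))/\nu$. Suppress the argument $C$, and put
\[
S_t=\sum w\Delta^2,\qquad v_t=\frac1\nu\Big(\sum w^2Q^2\Big)^{1/2}.
\]
Then $\hat S_t$ has conditional mean $S_t$. Using $P+Q\leq2Q+|\Delta|$, $wQ/\nu\leq v_t$ and $w/\nu^2\leq\sigma$, its conditional variance is
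\begin{equation}
\label{eq:var}
\sum w^2\Big\{\frac{2\Delta^2(P+Q)}{\nu}+\frac{(P+Q)^2}{\nu^2}\Big\}\leq4S_tv_t+2S_t^{3/2}\sigma^{1/2}+8v_t^2+2S_t\sigma.
\end{equation}
If $a=P_X(U)>0$, then $N_U$ is binomial and
\[
E(1+N_U)^{-2}\leq2E\{(1+N_U)(2+N_U)\}^{-1}\leq2/(\nu a)^2.
\]
Hence $E\{\nu a/(1+N_U)\}^2\leq\min\{2,(\nu a)^2\}\leq2\min\{1,\nu a\}$. The sum of these terms over $U$ is at most $2\min\{A,\nu\}$, and the analogous sum over $V$ is at most $2B$. The two sets of counts are independent, so $Ev_t^2\leq4\sigma^2$.

\textbf{(ii) Validity.} If $\Delta=0$, the left side of Equation~\ref{eq:var} equals $4v_t^2$. So $E\hat S^2\leq16\sigma^2$ by convexity, and Markov's inequality bounds the rejection probability by $\alpha$.

\textbf{(iii) Concentration.} Let $\delta=(1-\beta)/4$ and $S=T^{-1}\sum_tS_t$. By Equation~\ref{eq:var} and Young's inequality, for every $\eta>0$ the conditional standard deviation of $\hat S_t$ is at most $\eta S_t+K_\eta(\sigma+v_t)$. By Minkowski's inequality, that of $\hat S$ is at most the average of these bounds. Take $\eta$ small, and apply Markov's inequality to $T^{-1}\sum_tv_t$ and then Chebyshev's inequality. With probability at least $1-\delta$,
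\[
\hat S\geq S/2-K_\delta\sigma.
\]

\textbf{(iv) Signal.} Let $h=\Delta/(P+Q)\in[-1,1]$, and let $\bar\tau$ be the average of $\sum h\Delta$ over the landmark sets. It is an average of $T$ \emph{iid} variables in $[0,2]$. Their mean is at least $\gamma/n-2n^{-2}\geq\gamma/(2n)$, and their variance is at most twice their mean. Since $T/n$ is large when $K$ is large, $\bar\tau\geq\gamma/(4n)$ with probability at least $1-\delta$.

Let $F$ be the average of $\sum h^2/w$ over the landmark sets. Cauchy-Schwarz gives $\bar\tau^2\leq SF$. Given the landmarks,
\[
E\{1/w(U\times V)\}=(P_X(U)+1/\nu)(P_Y(V)+1/\nu)+\lambda.
\]
Since $h^2Q\leq h\Delta$, and since $\nu\geq B$ and $A\geq B$,
\[
E(F\mid\text{landmarks})\leq\bar\tau+\frac{A+B}{\nu}+\frac{AB}{\nu^2}+AB\lambda\leq\bar\tau+\frac{4A}{\nu}.
\]
By Markov's inequality there is $c=c(\beta,\gamma)>0$ such that, with probability at least $1-2\delta$,
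\[
\frac{S}{\sigma}\geq\frac{\delta\,\bar\tau^2}{\sigma(\bar\tau+4A/\nu)}\geq c\min\Big\{\frac{\nu}{n\sqrt{AB}},\ \frac{\nu^2}{n^2A\sqrt{\min\{A,\nu\}B}}\Big\}.
\]
The first term in the minimum is at least $\nu/\Psi$, because $\Psi\geq n\sqrt{AB}$. The second is the larger of $\{\nu/(nA^{3/4}B^{1/4})\}^2$ and $\{\nu/(n^{4/3}A^{2/3}B^{1/3})\}^{3/2}$, so it is at least $\nu/\Psi$ when $\nu\geq\Psi$. For $K$ large, step (iii) now shows that the test rejects with probability at least $1-3\delta-10/\nu\geq\beta$.
\end{proof}

\subsection*{Theorem~\ref{thm:global}}
We use the following bound from \cite{PR}.
\begin{thm*}
For fixed $p$, any $H\geq1$ polynomials of degree at most two on $\Real^p$ take $\mc{O}(H^p)$ different sign vectors in $\{-1,0,1\}^H$.
\end{thm*}
\begin{proof}[Proof of the upper bounds]
With $4n$ landmarks, the cell of $x$ is determined by the signs of $\mc{O}(n^d)$ differences of squared distances. Here $d=2$ in part (a) and $d=3$ in part (b). Each difference has degree at most two in $x$. So budgets $A\asymp n^{dp}$ and $B\asymp n^{dq}$ can be chosen that are never exceeded. If a valid test in the class detects $P$, then Theorem~\ref{thm:info} gives $n\tau_{4n}\geq(\beta-\alpha)^2/12$. Apply Theorem~\ref{thm:test}, noting that $\Psi\geq n^2$. The lower bounds are proved in Appendix~\ref{app:hard}.
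\end{proof}

\subsection*{Theorem~\ref{thm:local}}
\begin{proof}[Proof of the upper bound]
We describe the relation for $X$; that for $Y$ is analogous. Each cube has mass between $k/(2^pDn)$ and $Dk/n$. Fix an integer $s$ with $s^p\geq2^{p+1}D$, let $r=s\sqrt p/g$, and call two cubes \emph{near} if their distance is at most $r$. Each cube is near $\mc{O}(1)$ cubes. Let $\rho(x,x',x'')$ report the cube of $x$. If the cubes of $x'$ and $x''$ are both near it, let $\rho$ also report the neighbor relation.

If $g\leq s$, all cubes are near and the pattern determines $R^X$. Otherwise each cube lies in a block of $s^p$ cubes, with diameter $r$ and expected count at least $2k$. By the Chernoff bound, with probability $1-o(1)$ every such block contains at least $k$ of the $n$ observations. On that event, every point farther than $r$ from $x_j$ has rank above $k$. So the $j$th column of $\min\{R^X,k+1\}$ is computed correctly from the points in the cubes near that of $x_j$. This holds under both $P$ and $Q$. If a valid test in $\mc{G}_n^{k,l}$ detects $P$, Theorem~\ref{thm:info} therefore gives $n\tau_{4n}\geq(\beta-\alpha)^2/48$ for large $n$.

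Except with probability $o(n^{-2})$, every cube contains $\mc{O}(k)$ of the $4n$ landmarks. For $x$ in a given cube, the cell then depends on $\mc{O}(k^2)$ comparisons, so the cube contains $\mc{O}(k^{2p})$ cells. The total is $\mc{O}(nk^{2p-1})$. Apply Theorem~\ref{thm:test} with these budgets, noting again that $\Psi\geq n^2$. The lower bound is proved in Appendix~\ref{app:hard}.
\end{proof}

\subsection*{Corollaries~\ref{cor:sparse} and~\ref{cor:dist}}
\begin{proof}
For Corollary~\ref{cor:sparse}, enlarge $k$ and $l$ to $\lceil\log^3n\rceil$ and use $\Psi(n;A,B)\leq n\max\{A,B\}$.

For Corollary~\ref{cor:dist}(a), add to the neighbor relation the interval containing $\|x-x'\|$. This adds $\mc{O}(n^2)$ quadratic polynomials, so the budgets keep their order. The lower bound holds because the class contains $\mc{G}_n$. Part (b) is proved at the end of Appendix~\ref{app:hard}.
\end{proof}

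\section{Hard Dependence Structures}
\label{app:hard}
We first construct random tables that are hard for every test. We then embed them in Euclidean space so that their rows and columns can be read from the graphs.

\subsection{Two Random Tables}
The construction hides light rows among heavy ones, as in \cite{DK}. Let $A,B,G,\nu$ be positive integers such that $B$ is even, $B\leq2A$, and $G$ divides $A$. Let $0<\epsilon\leq1$. For $\theta\in\{0,1\}$ we define a random measure $\mu_\theta$ on a table with $2A$ rows and $B$ columns.

Divide the rows into $G$ equal groups. Half of the rows in each group have all entries equal to $1/(AB)$. Each of the other $A$ rows is independently \emph{heavy} with probability $\omega=\min\{A,\nu\}/(2A)$, and \emph{light} otherwise. Its entries are
\[
\frac{1}{\nu B}\quad\text{if it is heavy},\qquad\frac{\epsilon(1+\theta\xi_{ij})}{AB}\quad\text{if it is light},
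\]
where the $\xi_{i,2j}$ are independent fair signs and $\xi_{i,2j-1}=-\xi_{i,2j}$. Let $\pi_\theta$ be $\mu_\theta$ divided by its total mass. Then $\pi_0$ is always a product distribution.

Call the table \emph{typical} if at least $A/4$ rows are light and the heavy rows of each group have $\mu_\theta$-mass at most $1/G$. By the Chernoff bound this fails with probability at most $e^{-A/8}+Ge^{-\nu/(6G)}$. A typical table has total mass in $[1,3]$. Under $\pi_1$, each group of rows then has mass at most $3/G$, and each column has mass between $1/(3B)$ and $2/B$. Half the entries of each light row are zero. So the set $\mc{E}$ of zero entries of a typical $\pi_1$ has mass at least
\begin{equation}
\label{eq:zeros}
\frac A4\cdot\frac{\epsilon}{3A}\cdot\frac16=\frac{\epsilon}{72}
\end{equation}
under the product of the marginals of $\pi_1$.

\begin{lem}
\label{lem:table}
Let $\mc{L}_\theta$ be the law of a Poisson process with random intensity $\nu\mu_\theta$. If $\nu\epsilon\leq A$, then
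\[
1+\chi^2(\mc{L}_1,\mc{L}_0)\leq\exp\Big\{\frac{4e^2\nu^4\epsilon^4}{A^2B\min\{A,\nu\}}\Big\}.
\]
\end{lem}
\begin{proof}
The rows are independent under both laws, and only the $A$ random rows differ. Consider one of them, and let $z=\nu\epsilon/A\leq1$. Its count has the same law under both hypotheses, and equals $j$ with probability at least $\omega e^{-1}/j!$. The probability that the row is light and has count $j$ is at most $z^j/j!$.

Given the count, the column labels are uniform unless $\theta=1$ and the row is light. In that case their likelihood ratio, averaged over the signs, has second moment $E(1+\zeta)^j$ under the uniform law. Here $\zeta=B^{-1}\sum_b\xi_b\xi_b'$ for two independent sign vectors, so $|\zeta|\leq1$, $E\zeta=0$ and $E\zeta^2=2/B$. The divergence of one row is thus at most
\[
\frac e\omega\sum_{j\geq0}\frac{z^{2j}}{j!}\{E(1+\zeta)^j-1\}=\frac{e^{1+z^2}}{\omega}(Ee^{z^2\zeta}-1)\leq\frac{2e^2z^4}{\omega B},
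\]
using $e^x\leq1+x+x^2$ for $|x|\leq1$. The quantity $1+\chi^2$ is multiplicative over the rows, and the claim follows.
\end{proof}

\subsection{Reading a Table from the Graphs}
We treat one variable at a time, in one of three cases:
\begin{align*}
\mc{G}_n:&\quad d=2,\ G=1,\ k=n;\\
\mc{R}_n:&\quad d=3,\ G=1,\ k=n;\\
\mc{G}_n^{k,l}:&\quad d=2,\ G=2g^p,\ \log^3n\leq k\leq n.
\end{align*}
The first $\lfloor n/2\rfloor$ observations are called the \emph{pilot}. A \emph{labeler} uses only the information about this variable that the class allows. It gives each remaining observation a label or a blank, and it commutes with permutations of those observations.

\begin{lem}
\label{lem:embed}
Fix $\delta>0$. For large $n$ there are a set of \emph{sites}, a randomized embedding of the sites into $[0,1]^p$, and a labeler, as follows. The number of sites is of order $G(n/G)^{dp}$, with constants depending on $p$ and $\delta$, and they form $G$ groups of the same even size. The embedding keeps its input with probability $0.01$ and ignores it otherwise. If $n$ sites are drawn independently from any law giving each group mass at most $3/G$, and are embedded independently, then:
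\begin{description}
\item[(a)] The embedded law has a smooth density and is spread at scale $k$.
\item[(b)] There is a set of \emph{readable} sites, determined by the pilot, which contains any given site with probability at least $1-\delta$.
\item[(c)] With probability $1-o(1)$, uniformly in the law, every kept non-pilot observation at a readable site is labeled by that site, and all other non-pilot observations are left blank.
\end{description}
\end{lem}

\begin{proof}
Let $s=\lfloor n/2\rfloor/G$, which is of order $k$. Let $m$ be the largest even perfect square not exceeding $c_0s$, where $c_0=c_0(p,\delta)$ is small.

\textbf{(i) One group.} Place the sites at $\{1,\ldots,m^d-2\}^p$ and an \emph{anchor} at the origin. On each coordinate axis $i$, place \emph{fine markers} forming $d$ arithmetic progressions of length $m$. Below, $L$ is very large and $a,b,c$ range over $\{0,\ldots,m-1\}$.

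For $d=2$ the markers have coordinates $-L+2a+1$ and $L+2mb$. Which of these two is closer to $x$ tells whether $x_i>a+mb+1/2$.

For $d=3$ the coordinates are $-L+a+1/2$, $2L-mb$ and $3L+m^2c$. The distance from a site $x$ to the first marker is $x_i+L-a-1/2+\mc{O}(m^6/L)$. Comparing it with the distance between the other two tells whether $x_i>a+mb+m^2c+1/2$.

In both cases, each site is separated from all other sites by comparisons with at most $2dp$ fine markers, namely those that give the thresholds $x_i\pm1/2$.

Next we add \emph{coarse markers} on the axes. By the construction for $d=2$, any arithmetic progression of length $m$ consists of midpoints of $2\sqrt m$ markers, and these can be placed arbitrarily far out. Use this to supply, on each axis, the midpoints $u\pm1/4$ for every fine marker coordinate $u$. Supply the midpoints $1/2$ and $m^d$ as well. Comparisons with coarse markers then tell whether a point is a site, and which fine marker it is, if any.

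To name the group, add three more coarse markers for each binary digit of its index. They lie on the first axis at $L'$, $L'+1+\text{digit}$ and $L'+3$, so that one comparison reveals the digit. Use offsets of very different sizes for the different progressions and digits. Since none of the midpoints is zero, the coarse markers then have distinct distances from the anchor, in a known order, and lie farther out than all other points. Their number is $H=\mc{O}(\sqrt s+\log n)$.

\textbf{(ii) The embedding.} Shrink the $G$ configurations and put two in each cube, or the single one in $[0,1]^p$ if $G=1$. Make them so small that all distances within groups are below all distances between groups. With probability $0.01$ the embedding returns the position of its input site. Otherwise it picks a group uniformly, and returns its anchor with probability $0.8$, a uniform fine marker with probability $0.1$, and a uniform coarse marker with probability $0.1$. Finally it adds smooth, compactly supported noise, small enough to preserve the cubes and every strict inequality between distances of the positions. Each group has mass between $0.99/G$ and $1.02/G$. This proves (a).

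Call a site readable if all its separating fine markers occur in the pilot. This fails with probability at most $2dp\exp\{-0.099s/(dpm)\}$, which is below $\delta$ for small $c_0$. This proves (b).

\textbf{(iii) The labeler.} The expected pilot count at a coarse marker is $s'=0.099s/H$, and $s'/\log n\to\infty$. By the Chernoff bound, with probability $1-o(1)$ the following hold in every group. It has at most $k$ observations in all. It has between $0.9s$ and $1.1s$ pilot points, of which at least $0.7s$ are at the anchor. Each coarse marker has between $0.9s'$ and $1.1s'$ pilot points. On this event all comparisons within a group are available, and the labeler proceeds as follows.
\begin{enumerate}
\item It finds the groups. Two observations are in the same group exactly when their sets of $\lfloor0.8s\rfloor$ nearest pilot points intersect.
\item In each group it picks a pilot point of largest in-degree in the $\lfloor0.6s\rfloor$-nearest-neighbor graph of the pilot. This point is at the anchor. Indeed, anchor points list only anchor points, so any other point has in-degree at most $0.4s$, which is below the average.
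\item It sorts the pilot points of the group by decreasing distance from that point. The coarse markers come first, in their known order. Two of these points are at the same marker exactly when their sets of $\lfloor0.8s'\rfloor$ nearest pilot points intersect. This yields a representative of each coarse marker.
\item From these representatives it reads the index of the group, identifies the fine markers present in the pilot, and finds the observations that are at sites. It labels such an observation by a readable site if it passes all the comparisons separating that site.
\end{enumerate}
Ties among pilot points are broken by index, and all labels are blank if a step cannot be carried out. The rule thus commutes with permutations of the non-pilot observations on every data set. This proves (c).
\end{proof}

\subsection{The Lower Bounds}
\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:global} and~\ref{thm:local}]
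Apply Lemma~\ref{lem:embed} to each variable, with $\delta=(1-\beta)/10$. Use the larger set of sites as the $2A$ rows, with its $G$ groups, and the smaller as the $B$ columns. Then $\Psi=\Psi(n;A,B)$ has the order claimed in the theorems. Put $\epsilon=M/n$, where the constant $M$ is chosen below. Let $P^{(\theta)}$ be the distribution obtained by drawing from $\pi_\theta$ and embedding the two coordinates independently. Then $P^{(0)}$ is a product distribution. If the table is typical, both marginals of $\pi_1$ satisfy the hypothesis of Lemma~\ref{lem:embed}.

\textbf{(i) A valid graph test detects each typical $P^{(1)}$.} Label both variables, and split the non-pilot observations into fixed disjoint pairs $(i,j)$. Write $\hat x,\hat y$ for the labels. Reject if no pair has $(\hat x_i,\hat y_i)\in\mc{E}$, while at least $t_0=\lceil\log_2(1/\alpha)\rceil$ pairs have $(\hat x_i,\hat y_j)\in\mc{E}$.

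Under any product distribution, the law of the labels is unchanged if $\hat y_i$ and $\hat y_j$ are swapped in any set of pairs. Condition on the labels up to these swaps. Rejection requires at least $t_0$ pairs in which exactly one of the two combinations lies in $\mc{E}$, and requires a prescribed orientation in each of them. Its probability is at most $2^{-t_0}\leq\alpha$, so the test is valid.

Now sample from $P^{(1)}$. On the events in Lemma~\ref{lem:embed}(c), no $(\hat x_i,\hat y_i)$ lies in $\mc{E}$. By Lemma~\ref{lem:embed}(b), Equation~\ref{eq:zeros} and Markov's inequality, with probability at least $1-4\delta$ the entries of $\mc{E}$ with a readable row and column have product mass at least $\epsilon/144$. Given such a pilot, each pair independently has $x_i$ and $y_j$ both kept, and forming such an entry, with probability at least $10^{-4}M/(144n)$. There are at least $n/4-1$ pairs. For a large constant $M$ and all large $n$, the power is therefore at least $\beta$.

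\textbf{(ii) No single test detects them all.} Let $N=\lfloor c\Psi\rfloor$ and $\nu=2N$, with $c$ small. Then $\nu\epsilon\leq A$, and by the definition of $\Psi$ the exponent in Lemma~\ref{lem:table} is $\mc{O}(M^4c^3)$. Choose $c$ so that the total variation distance between $\mc{L}_0$ and $\mc{L}_1$ is below $(\beta-\alpha)/2$. Since $\nu$ is at least of order $n^2$, $A\to\infty$ and $G=\mc{O}(n)$, the table is typical with probability $1-o(1)$.

Suppose a valid test on $N$ observations detects every typical $P^{(1)}$. The Poisson process has total intensity at least $2N$, so it has at least $N$ points with probability $1-o(1)$. In that event, choose $N$ of them at random, embed them, and apply the test; otherwise accept. Given the table, the chosen points are \emph{iid} from $\pi_\theta$. This procedure rejects with probability at most $\alpha$ under $\mc{L}_0$ and at least $\beta-o(1)$ under $\mc{L}_1$, a contradiction. A test on fewer than $N$ observations is a special case, so the price exceeds $N$.
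\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dist}(b)]
Take $G=1$ and $B=2A$. In each space, put the sites at $1,\ldots,2A$ on the first axis, and let the embedding return the origin when it ignores its input. With probability tending to one as $n\to\infty$, uniformly in $A$, a majority of the pilot is at the origin. The exact distance to this majority then labels every site. So step (i) above applies for all large $n$ and every $A$. Fix such an $n$ and let $A\to\infty$ in step (ii). The table is typical with probability tending to one and $\Psi\to\infty$, so no finite $N$ suffices.
\end{proof}

\end{document}
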